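# Buffered Aloha with Exponential Backoff: The Exact Large-Network Throughput Threshold for q ≥ 1/2

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines when a large buffered Aloha network with Exponential Backoff carries all of its input. Each of $n$ initially empty nodes has an infinite buffer and independent Bernoulli arrivals of rate $\lambda/n$. A head-of-line packet that has collided $k$ times is transmitted with probability $q^k$. We analyze the exact Markov chain, letting first the time horizon and then $n$ tend to infinity. For every $q\in[1/2,1)$, we prove that the expected throughput tends to $\lambda$ if and only if $\lambda\le q$.

In this limit Binary Exponential Backoff has threshold exactly $1/2$, and every load below one is carried by a retransmission factor that does not depend on $n$. The independence approximation of Lee and Dai gives $\frac12\ln 2$ for Binary Exponential Backoff and at most $e^{-1}$ for any factor. For $q<1/2$ we prove only that $\lambda\le q$ is necessary. No claim is made about positive recurrence or delay at a fixed $n$.

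## I. INTRODUCTION

Exponential Backoff lets the nodes of an Aloha network [2] adapt to contention using only the outcomes of their own transmissions. How much traffic it can carry has been studied under several models and several notions of stability.

With infinitely many nodes and no queues, the answer is negative. Aldous [3] proved that Binary Exponential Backoff (BEB, $q=1/2$) is unstable at every positive input rate. Goldberg and Lapinskas [4] recently showed that no backoff protocol is positive recurrent in that model.

With $n$ buffered nodes, Goodman *et al.* [5] proved that BEB is positive recurrent at aggregate rates up to $n^{-O(\log n)}$. Al-Ammal, Goldberg and MacKenzie [6] raised this to order $n^{-3/4-\delta}$. Both bounds vanish as $n$ grows. Håstad, Leighton and Rogoff [7] showed that BEB is unstable for $\lambda>1/2$ and large $n$, whereas superlinear polynomial backoff is stable for every $\lambda<1$.

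Other studies assume saturated nodes. Kwak, Song and Miller [8] computed the throughput under a decoupling assumption. Barletta and Borgonovo [9] classified the exact saturated chain, and showed that one node captures the channel when fresh packets are sent immediately. Their stability result for queues needs an initial transmission probability below $q$. Combes, Mathieu and Bonald [10] related positive recurrence of the saturated chain to the channel occupancy of its subnetworks.

Lee and Dai [1] asked only that throughput equal input. Treating the queues as independent, they obtained for large $n$ the stable region $q\in[1-p_L,1-p_S]$, where $p_S\le p_L$ solve $-p\ln p=\lambda$. Equivalently, $\lambda\le-(1-q)\ln(1-q)$.

We answer their question for the exact chain when $q\ge1/2$, in the limit of long time followed by large $n$. The region is strictly larger than predicted, as Table I shows. The necessity of $\lambda\le q$ is a throughput counterpart of the instability result in [7]. Sufficiency is the main contribution.

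Table I. Input Rates That Are Fully Carried in Large Networks

| | Independence approximation [1] | Exact chain (Theorem 1) |
|---|---|---|
| $1/2\le q<1$ | $\lambda\le-(1-q)\ln(1-q)$ | $\lambda\le q$ |
| BEB | $\lambda\le\frac12\ln2\approx0.347$ | $\lambda\le 1/2$ |
| Supremum over $q$ | $e^{-1}$ | $1$ |

The gain comes from channel capture. A node that succeeds after a long wait empties its whole buffer with few collisions. Collisions among lightly loaded nodes may still be frequent, but they cannot raise the channel occupancy above $q$ in the limit. These two facts constrain every fluid limit, and an energy inequality then shows that no fluid backlog can form.

Section II states the model, the main theorem and the facts about capture. Section III bounds the steady-state channel occupancy. Section IV derives the fluid limit, Section V obtains the stable region, and Section VI concludes.

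The main notation is as follows:

- $\lambda$: aggregate input rate (written $\hat\lambda$ in [1]), $0<\lambda<1$
- $q$: retransmission factor, and $r=1/q$
- $\varphi_i$, $W_i=r^{\varphi_i}$: phase and window of node $i$
- $Q_i$, $A_i$: queue length of node $i$, and number of slots its head-of-line (HOL) packet has spent at the head
- $N_k$, $G_k=q^kN_k$: number and attempt rate of the nonempty nodes in phase $k$; $G_{\ge j}=\sum_{k\ge j}G_k$
- $B$, $S$: probabilities, given the state, of a busy slot and of a success
- $D(I)$: number of departures in the set of slots $I$; $D(T)=D([0,T))$

## II. PRELIMINARY ANALYSIS

### A. Modeling of Buffered Aloha

The network starts empty. The *phase* of a node is the number of collisions of its HOL packet. An empty node has $\varphi_i=A_i=0$. In each slot, every nonempty node transmits independently with probability $q^{\varphi_i}$. A lone transmission succeeds, and otherwise every sender's phase increases by one. At the end of the slot, each node independently receives a packet with probability $\lambda/n$. This is the model of [1] with $K=\infty$.

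**Theorem 1.** *(i) If $1/2\le q<1$ and $0<\lambda\le q$, then*
$$\lim_{n\to\infty}\ \liminf_{T\to\infty}\frac{\mathbb E D(T)}{T}=\lambda .$$
*(ii) If $0<q<\lambda<1$, then*
$$\limsup_{n\to\infty}\ \limsup_{T\to\infty}\frac{\mathbb E D(T)}{T}<\lambda .$$

Since $\mathbb ED(T)\le\lambda T$, part (i) also holds with $\limsup_T$.

The probability $B^{(i)}$ that some node other than $i$ transmits satisfies
$$B-q^{\varphi_i}\le B^{(i)}\le B. \tag{1}$$
If the window of a nonempty node is counted as zero after a success, its mean change in one slot is
$$rB^{(i)}-1. \tag{2}$$
Drifts of the window also underlie the arguments of [5], [7].

### B. Channel Capture

We use a quantitative form of the capture effect studied in [7], [9]. For $\ell\ge2$, node $i$ holds an *$\ell$-lock* if it is nonempty and in phase 0 while all other nodes have phase at least $\ell$. The lock is *kept* if, until $i$ empties, no other node transmits while $i$ is in phase 1. In that case $i$ stays in phases 0 and 1, and no other node succeeds.

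**Lemma 1.** *(a) An $\ell$-lock is kept with probability at least $1-n^2q^{\ell-1}/(1-q)$.*

*(b) A node in phase 0 with at least $\ell+3$ packets holds an $\ell$-lock $\ell+2$ slots later with probability at least some $c(n,\ell)>0$.*

Proof: (a) Let $G=\sum_{j\ne i}q^{\varphi_j}$. It is initially at most $nq^\ell$ and does not increase while the lock lasts. In a slot with $i$ in phase 0, a collision has probability at most $G$. The lock is then lost before the next success of $i$ with probability at most $G/q$. In that same phase-0 slot, $G$ decreases in mean by $(1-q)\sum_{j\ne i}q^{2\varphi_j}\ge(1-q)G^2/n$. The expected sum of $G^2$ over such slots is therefore at most $n^2q^\ell/(1-q)$.

(b) Let every node receive a packet in the first slot. In each of the next $\ell$ slots, let exactly $i$ and the nodes of phase below $\ell$ transmit. Then let $i$ transmit alone. The probability of this sequence is bounded below. □

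### C. Time Averages and Backlog

We compactify the state space by allowing queues and phases to equal $\infty$, with $q^\infty=0$. The extended chain has a countable compact state space, and its transition operator preserves continuous functions. Call the stationary law of one of its positive recurrent classes a *class law*.

**Lemma 2.** *There are finitely many class laws. Each is either*

- *a capture state, where one node has an infinite queue and phase 0 and all others have infinite phase; or*
- *an $m$-node law, where $m\le n$ nodes with finite queues and phases form a stationary network and all others have infinite phase.*

*If $f$ is continuous, $c\ge0$, and $\pi(f)\le c$ for all class laws $\pi$, then almost surely*
$$\max_{I\subset[0,T]}\sum_{t\in I}f(t)\le cT+o(T),$$
*where $I$ ranges over intervals and $f(t)$ is the value of $f$ at the state of slot $t$.*

Proof: The set of infinite coordinates never changes. In a recurrent class, a node of infinite phase has an infinite queue. Suppose that node $i$ has an infinite queue and finite phase. Recurrence forces it to succeed, so by Lemma 1 it keeps a lock forever with positive probability. Every other finite phase then tends to infinity. Hence no other phase is finite, and the class is a capture state.

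In the remaining case, the $m$ nodes can all empty from any state. Each set of nodes thus supports at most one class.

If the last assertion failed, there would be intervals of length proportional to $T$ on which the mean of $f$ exceeds $c+\epsilon$. By the martingale strong law, every weak limit of their empirical measures is stationary. It is then a mixture of class laws, which is a contradiction. □

The next lemma reflects the fact that long queues are emptied in one visit. It is proved in Appendix I.

**Lemma 3.** *Fix $n$. With probability tending to one as $T\to\infty$,*
$$\Big|\sum_iQ_i(t)-\frac\lambda n\sum_iA_i(t)\Big|\le\frac{2T}n\qquad\text{for all }t\le T.$$

## III. CHANNEL OCCUPANCY IN STEADY STATE

This section holds for all $q,\lambda\in(0,1)$. We first record that a large pool of empty nodes sustains attempts from high phases. The proof, in Appendix II, adapts the argument of Aldous [3].

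**Lemma 4.** *Fix $\epsilon>0$ and $j$. As $n\to\infty$, uniformly over $m$-node laws,*
$$\pi(\text{at least }\epsilon n\text{ nodes are empty, and }G_{\ge j}<1)\to0 .$$

**Theorem 2.** *There is a sequence $\delta_n\ge0$ tending to zero such that $r\,\pi(B)\le1+\delta_n$ for every $m$-node law with $m\le n$.*

Proof: Suppose that $\pi(B)\ge q+4\delta$ for infinitely many $n$, with $\delta>0$ fixed. Run the stationary $m$-node network and put $\beta_0=q+\delta$. Constants below do not depend on $n$.

*Step 1: Good slots.* Let $d=\lceil\ln^2n\rceil$. By the pigeonhole principle, some $K\in[2d,d^2]$ satisfies
$$\sum_{K-d\le k<K}\pi(N_k)\le m/(d-1). \tag{3}$$
Let $X$ be the fraction of the $m$ nodes with phase below $K$. Flow balance and (1) give $q\pi(N_{k+1})\ge\pi((B-q^k)N_k)$. Summing over $k\ge K$ yields $\pi((B-q)(1-X))\le q^K$. Hence
$$\pi((B-\beta_0)X)\ge3\delta-q^K .$$

Put $L=\lfloor\delta r^{K-1}/4\rfloor$. Define backwards $Y_L=0$ and $Y_t=(Y_{t+1}+\beta_0-B_t)^+$, and call $t<L$ *good* if $Y_t=0$. Good slots have $B_t\ge\beta_0$. Summing the recursion shows that there are at least $\sum_{t<L}(B_t-\beta_0)$ of them.

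Write $\pi_g(f)=L^{-1}\mathbb E\sum_{t\text{ good}}f(t)$, so that $\pi_g\le\pi$. The total variation of $X$ on $[0,L]$ has mean at most $Lq^{K-1}\le\delta/4$. Replacing $X_t$ by $X_0$ and back therefore gives
$$\pi_g(X)\ge3\delta-q^K-\delta/2\ge2\delta. \tag{4}$$

*Step 2: Most phases are sparsely occupied in good slots.* Fix $\theta\in(1/\beta_0,r)$. We claim that, for constants $k_0$ and $C$,
$$\pi_g(N_k)\le C+Cn(\theta q)^{K-k},\qquad k_0\le k\le K. \tag{5}$$
Put $h_k(t)=\exp(-\theta q^kY_t)$ and $\langle Z\rangle_k=\mathbb E\sum_{t<L}h_k(t+1)Z(t)$. Let $I_k(t)$ and $O_k(t)$ count the entries to and exits from phase $k$. For $\theta q^k\le1$, the inequality $Y_t\ge Y_{t+1}+\beta_0-B_t$ gives
$$h_k(t+1)-h_k(t)\ge h_k(t+1)\,q^k\big(\theta(\beta_0-B_t)-\theta^2q^k\big).$$
The increments of $h_kN_k$ sum to at most $n$. Thus
$$\langle I_k\rangle_k\le n+\langle O_k\rangle_k-\big\langle(\theta(\beta_0-B)-\theta^2q^k)G_k\big\rangle_k. \tag{6}$$

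The weights $h_k$ depend on the future, so the counts cannot simply be replaced by their conditional means. Split $[0,L)$ into $O(q^kL)$ blocks of at most $\lceil r^k\rceil$ slots. Within a block, let $M$ be the compensated sum of $O_k$, or of the successes from phase $k$.

For $0<\epsilon\le1$, the processes $\exp(\pm\epsilon M-\epsilon^2\sum G_k)$ are supermartingales. Hence $\max|M|\le\epsilon\sum G_k+\Xi$ on the block, with $\mathbb E\Xi\le2/\epsilon$. The total variation of $\ln h_k$ on a block is at most $2\theta$, and $h_k\le1$. Summation by parts and (1) now give, for any fixed $\epsilon>0$,
$$\langle O_k\rangle_k\le(1+\epsilon)\langle G_k\rangle_k+O(q^kL),$$
$$\langle BG_k\rangle_k\le\langle I_{k+1}\rangle_k+(\epsilon+q^k)\langle G_k\rangle_k+O(q^kL).$$

Substitute these in (6), and use $h_k\le h_{k+1}$ and $\theta\beta_0>1$. For small $\epsilon$, large $k_0$ and some $\gamma>0$,
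$$\langle I_k\rangle_k+\gamma\langle G_k\rangle_k\le\theta\langle I_{k+1}\rangle_{k+1}+n+O(q^kL),\qquad k_0\le k\le K.$$
Since $\langle I_{K+1}\rangle_{K+1}\le Lnq^K\le n$ and $\theta q<1$, iteration gives $\langle G_k\rangle_k=O(n\theta^{K-k}+q^kL)$. Divide by $q^kL\asymp r^{K-k}$. As $h_k(t+1)\ge e^{-1}$ in good slots, (5) follows.

*Step 3: Contradiction.* Apply (5) for $k\le K-d$, and bound the remaining attempt rate by $nq^d$. This gives a fixed $j\ge k_0$ with $\pi_g(G_{\ge j})\le\delta q$ for large $n$.

In good slots $G_{\ge0}\ge B\ge q$, so $\pi_g(G_{\ge0})\ge2\delta q$ by (4). Each packet is sent at most $j$ times from phases below $j$. Therefore
$$\delta q\le\pi(G_{\ge0}-G_{\ge j})\le j\lambda m/n,$$
and $m/n$ is bounded away from zero.

The same count gives $\sum_{k<k_0}\pi(N_k)\le k_0r^{k_0}$. With (3) and (5), we get $\sum_{k<K}\pi_g(N_k)=o(m)$. By (4), the fraction $E$ of the $m$ nodes that are empty satisfies $\pi_g(E)\ge2\delta-o(1)$. However, Lemma 4 gives
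$$\pi_g(E)\le\delta/2+\pi_g(G_{\ge j})+\pi(E\ge\delta/2,\ G_{\ge j}<1)\le\delta/2+\delta q+o(1).$$
This is a contradiction. □

## IV. FLUID LIMIT

### A. Estimates on a Long Horizon

Let $X_k$ be the fraction of nodes with phase below $k$, including the empty ones, and let $p_k=N_k/n$. Let $A_i^k$ be the number of slots the HOL packet of node $i$ has spent in phases at least $k$. Set
$$a_j^k=\frac1n\sum_{i:\varphi_i=j}A_i^k,\qquad y^k=\sum_{j\ge k}q^ja_j^k .$$
Note that $y^k$ increases as $k$ decreases.

**Lemma 5.** *Fix $\epsilon_0>0$. Let $n$ be large, and let $T$ be sufficiently large in terms of $n$. With probability at least $1-\epsilon_0$, the following hold for all intervals $I\subset[0,T]$ and all $k$ with $Tn^{-1/100}\le r^k\le T$:*
$$D(I)=\lambda\sum_I\big(X_k+(1-B)y^k\big)+O\big(r^k\ln^3(2Tq^k)\big), \tag{7}$$
$$D(I)-O(T/n)\le\sum_IB\le D(I)+O(\ln n)\sum_IX_k+O(T/n), \tag{8}$$
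$$\sum_I(rB-1-\delta_n)X_k\le\sum_Ip_k+O(r^k). \tag{9}$$
*Moreover, for $j\ge k$ with $r^j\le nT$, at most $n(q^j|I|+2n^{-1/3})$ transmissions in $I$ come from phases at least $j$, and*
$$p_j(t)=\sum_{s<t}(Bq^{j-1}p_{j-1}-q^jp_j)+O(n^{-1/3}), \tag{10}$$
$$a^k_j(t)=\sum_{s<t}(p_j+Bq^{j-1}a^k_{j-1}-q^ja^k_j)+O(Tn^{-1/3}). \tag{11}$$
*Here $a^k_{k-1}=0$, and the constants depend only on $q,\lambda,\epsilon_0$.*

Proof: Consider the transmission counts divided by $n$, and the quantities $p_j$, $a_j^k/T$ and $\sum_ja_j^k/T$. The random part of each increment is at most $O(1/n)$ times the number of transmissions from phases at least $k-1$. Each martingale part thus has variance $O(Tq^k/n)=O(n^{-99/100})$.

By Doob's inequality, all $O(\ln^2n)$ of these martingales stay within $n^{-1/3}$ with probability $1-o(1)$. By (1), replacing $B^{(i)}$ by $B$ has a negligible effect as $T\to\infty$. This proves the last three assertions. It also shows that $\sum_ja_j^k$ changes over $I$ by
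$$\sum_I\big(1-X_k-(1-B)y^k\big)+O(Tn^{-1/3}). \tag{12}$$

From any state, the time until a HOL packet departs or reaches phase $k$ has mean $O(r^k)$. It therefore has an exponential tail on the scale $r^k$. A union bound over a time grid of spacing $\lceil r^k\rceil$ gives
$$\mathbb E\max_{t\le T}(A_i-A_i^k)=O(r^k\ln(2Tq^k)).$$
Apply Markov's inequality to the average over $i$ with an extra factor $\ln^2(2Tq^k)$. The failure probabilities are then summable in $k$. Together with (12), Lemma 3 and the law of large numbers for arrivals, this proves (7).

Next let $K=\lceil2\log_rn\rceil$. Under an $m$-node law, attempts from phases below $K$ have rate at most $Km/n$, and all others have rate at most $1/n$. Hence $\pi(B-S)\le Km/n+1/n$. Also $\pi(X_j)\to m/n$ as $j\to\infty$. In a capture state, $B=S$ and $X_j=1/n$.

By Theorem 2, we can therefore choose $j_0=j_0(n)$ with $q^{j_0}\le1/n$ such that both
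$$B-S-KX_{j_0}\qquad\text{and}\qquad(rB-1-\delta_n)X_{j_0}$$
have mean $O(1/n)$ or less under every class law. Lemma 2 bounds their sums over $I$ by $O(T/n)$. Since $D(I)-\sum_IS=o(T)$ uniformly and $j_0\le k$ for large $T$, the first bound gives (8).

Finally, apply (2) to the nodes with $j_0\le\varphi_i<k$. Their changes of window over $I$ sum to at most $r^k$ times the sum of $n$ and the number of entries to phase $k$. By (10), that number is at most $n(1+\sum_Iq^kp_k+O(n^{-1/3}))$. After division by $n$, the martingale part has variance $O(T(r^k/n+1))=O(T^2/n)$. Thus
$$\sum_I(rB-1)(X_k-X_{j_0})\le\sum_Ip_k+O(r^k).$$
Adding the second bound from Lemma 2 gives (9). □

### B. Fluid Equations

Let $n\to\infty$ with horizons $T=T_n$, and choose sample paths satisfying Lemma 5. Divide times, ages and windows by $T$, and shift phases by $\lfloor\log_rT\rfloor$. Along a subsequence, the windows converge to $w_j=\rho r^j$, $j\in\mathbb Z$, for some $\rho>0$. We keep the same letters for the limits.

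**Theorem 3.** *Along a further subsequence, $B$ and the departure indicator converge weakly to functions $\beta,\sigma:[0,1]\to[0,1]$. The functions $p_j$ and $a_j^k$ converge uniformly to solutions, vanishing at time 0, of*
$$p_j'=\frac{\beta p_{j-1}}{w_{j-1}}-\frac{p_j}{w_j},\qquad (a_j^k)'=p_j+\frac{\beta a^k_{j-1}}{w_{j-1}}-\frac{a_j^k}{w_j}. \tag{13}$$
*Put $x=\sum_jp_j\le1$ and $y=\lim_{k\to-\infty}y^k$, where $y^k=\sum_{j\ge k}a_j^k/w_j$. Then almost everywhere*
$$\sigma=\lambda\big(1-x+(1-\beta)y\big)\le\beta, \tag{14}$$
$$\beta>q\quad\Longrightarrow\quad x=1\ \text{ and }\ \beta\le F(y):=\frac{\lambda y}{1+\lambda y}. \tag{15}$$
*We use the conventions $0\cdot\infty=0$ and $F(\infty)=1$.*

Proof: Convergence and (13) follow from (10), (11) and the Arzelà–Ascoli theorem. The transmission bound of Lemma 5 controls large phases, so $X_k$ and $y^k$ also converge uniformly for each fixed shifted $k$.

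Pass to the limit in (7)–(9), and then let $k\to-\infty$. Equation (7) and the first half of (8) give (14). Inequality (9) gives $(r\beta-1)(1-x)\le0$ almost everywhere, which is the first conclusion of (15).

For the second conclusion we return to the unscaled network. Put $d=\lceil\sqrt{\ln n}\rceil$ and $\zeta=\ln^{-3}n$. The phases with windows between $Tn^{-1/100}$ and $Tn^{-1/200}$ contain order $\sqrt{\ln n}$ disjoint bands $[k,k+2d)$. The nonnegative quantities
$$\Delta=\ln\frac{X_{k+2d}+\zeta}{X_k+\zeta}$$
sum over the bands to $O(\ln\ln n)$. Choose a band for which $\Delta$ has mean $o(1)$ over $[0,T)$.

Partition $[0,T)$ into intervals $I$ of length of order $r^{k+d}$. Except for intervals of total length $o(T)$, the mean of $\Delta$ on $I$ is uniformly $o(1)$. Fix such an interval. Let $\bar B$ and $\bar D$ be its mean occupancy and departure rate, and let $X^*=\max_IX_{k+1}$.

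A node whose phase in $I$ is at one time at most $k$, and at another at least $k+2d$, transmits in $I$ from a phase at least $k+2d-1$. These nodes form a fraction $O(r^{-d})=o(\zeta)$. So $X^*\le X_{k+2d}+o(\zeta)$ throughout $I$, and
$$p_k\le X^*-X_k\le(\Delta+o(1))(X^*+\zeta).$$
If $X^*\ge\ln^{-2}n$, dividing (9) by $X^*|I|$ gives $\bar B\le q+o(1)$. Otherwise (8) gives $\bar B\le\bar D+o(1)$.

Now fix a shifted phase $k'$, which corresponds to a phase above $k$ for large $n$. The function $y^{k'}$ is constant on $I$ up to $o(1)$. By (7) and $y^k\ge y^{k'}$, every interval of the partition satisfies
$$e_I:=\bar D-\lambda(1-\bar B)y^{k'}\ge-o(1).$$
In both of the cases above it follows that $\bar B\le\max(q,F(y^{k'}))+e_I+o(1)$. Summing over the intervals in any fixed part of rescaled time gives
$$\beta\le\max(q,F(y^{k'}))+\sigma-\lambda(1-\beta)y^{k'}\quad\text{a.e.}$$
Let $k'\to-\infty$. By (14), $\beta\le\max(q,F(y))+\lambda(1-x)$, which completes (15). □

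## V. STABLE REGION

Put $u=r\beta-1$ and $v=ux$. Summing the first equation of (13) with weights $w_j$ over $j\ge k$, and letting $k\to-\infty$, gives
$$\sum_jw_jp_j(t)=\int_0^tv. \tag{16}$$
The sum converges because $p_j$ decays superexponentially as $j\to+\infty$. Summing the second equation gives
$$\int_0^1\sigma=\lambda\Big(1-\lim_{k\to-\infty}\sum_{j\ge k}a_j^k(1)\Big), \tag{17}$$
where the limit is increasing.

For fixed $k$, variation of constants writes $(p_j)_{j\ge k}$ as a superposition of *cohorts*. They enter phase $k$ at time $g$ at rate $\beta p_{k-1}/w_{k-1}$. The functions $a_j^k$ are the same superposition weighted by the *age* $A=t-g$.

### A. Necessity of λ ≤ q

Proof of Theorem 1(ii): If the assertion fails, then $\mathbb ED(T_n)/T_n\to\lambda$ along some sequence of $n$, with $T_n$ as large as we please. Departures never exceed arrivals, so $D(T_n)/T_n\to\lambda$ in probability. Theorem 3 gives a fluid limit with $\int\sigma=\lambda$.

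By (17), all $a_j^k(1)$ vanish, and hence so do all $p_j(1)$. By (15), $v\ge u$. Now (16) and (14) give
$$0=\int_0^1v\ge\int_0^1u\ge r\lambda-1,$$
contrary to $\lambda>q$. □

### B. Attempt Rate of a Cohort

For a cohort of age $A$, let $\kappa$ be $(1-q)A$ times the mean of $1/w_j$ over its surviving mass. Let $\bar u^\pm$ be the averages of the positive and negative parts $u^\pm$ over its lifetime. Define
$$P_h(t)=\sum_{j\in\mathbb Z}(t/w_j)^he^{-t/w_j},\qquad\psi=\frac{P_2}{P_1}-1=-\frac{tP_1'}{P_1},\qquad R(t)=\frac{1+\psi(t)}t .$$

**Lemma 6.** *As $A/w_k\to\infty$,*
$$\kappa\ge A\,R\big(A(1+\bar u^+)\big)-o(1).$$
*If $\beta$ is bounded away from zero, then also*
$$\kappa\le A\,R\big(A(1-\bar u^-)\big)+o(1).$$
*The errors are uniform over cohorts and times.*

Proof: Rescale so that $k=0$ and $w_k=1$. For bounded nonnegative functions $c_1,c_2$, consider
$$U_j'=c_1(t)q^{j-1}U_{j-1}-c_2(t)q^jU_j,\qquad j\ge0,$$
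started from unit mass at $j=0$, with $U_{-1}=0$. We claim that the normalized mean of $q^j$ decreases when $c_1$ or $c_2$ increases. The proof is a likelihood-ratio comparison in the style of [11].

Write $U_j=q^{j(j-1)/2}V_j$ and $z_j=V_j/V_{j-1}$, with $z_j=0$ beyond the support. The solution is a limit of alternating steps of length $\tau\to0$, of two kinds.

- A decay step multiplies $z_j$ by $\exp(c_2\tau(1-q)q^{j-1})$.
- A promotion step replaces $z_j$ by $(z_j+c_1\tau)/(1+c_1\tau/z_{j-1})$. Here $z_0=\infty$, and the result is zero if $z_{j-1}=0$. It lies between $z_j$ and $z_{j-1}$.

Both steps keep $z_j$ nonincreasing in $j$. On such sequences they are increasing in the old ratios and in $c_1,c_2$. Larger ratios give a stochastically larger phase, which proves the claim.

The cohort has $(c_1,c_2)=(q(1+u),1)$. This pair lies between $(1-u^-)(q,1)$ and $(1+u^+)(q,1)$. These two systems are the constant system $(q,1)$ run for times $A(1-\bar u^-)$ and $A(1+\bar u^+)$.

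For the constant system, $Z=\sum_jU_j$ satisfies $Z'(t)=-Z(t)+qZ(qt)$ and $Z(0)=1$, by conditioning on the first attempt. Substitution verifies the solution
$$Z(t)=\sum_{m\ge0}q^me^{-q^mt}\prod_{i>m}(1-q^i).$$
The products tend to one as $m\to\infty$, so $-tZ'/Z-P_2/P_1\to0$. Since $-Z'/Z$ is $(1-q)$ times the normalized mean of $q^j$, the lemma follows. □

The function $\psi$ is periodic in $\ln t$. Its amplitude is small, but a pointwise bound on it would leave a gap below $\lambda=q$. Part (b) of the next lemma exploits its cancellation. The proof is in Appendix III.

**Lemma 7.** *Let $q\ge1/2$, $b=q/(1-q)$ and $\eta=0.002$.*

*(a) $|\psi|\le\eta$ and $0\le-R'(t)\le1.005/t^2$.*

*(b) For bounded $f$ of compact support, the function*
$$f^*(s)=\sup_{A>0}\frac1{P_1(A)}\Big|\int_0^\infty f(s+\tau)P_1'(A+\tau)\,d\tau\Big|$$
*satisfies $\|f^*\|_2\le(0.02/b)\|f\|_2$.*

### C. Sufficiency for q ≥ 1/2

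**Theorem 4.** *If $1/2\le q<1$ and $\lambda\le q$, every fluid limit has $x\equiv0$ and $\sigma=\lambda$ almost everywhere.*

Proof: Put $\vartheta=q/\lambda\ge1$, and note that $b\ge1$. Let $\mathsf E_t$ denote integration over the cohorts present at time $t$, weighted by surviving mass. Its total mass is $\sum_{j\ge k}p_j$, and $(1-q)y^k=\mathsf E_t\kappa$. A cohort loses mass at relative rate $\alpha/A$, where
$$\alpha=(1-bu)\kappa .$$

Call a cohort *young* if $A<Hw_k$, and *old* otherwise. Young cohorts have $\kappa\le H$. Their total mass is at most $e^Hp_k(t)$, because a fraction at least $e^{-H}$ of each is still in phase $k$. Below, $o(1)$ refers to letting $k\to-\infty$ and then $H\to\infty$. Since $p_k(t)\to0$ boundedly, young cohorts contribute $o(1)$ to all the moment bounds.

*Step 1: A priori bounds.* Let $U=\max(1,\operatorname{ess\,sup}\beta/q)$. Lemmas 6 and 7 give $(1-q)y\ge(1-\eta)x/U$. By (14), wherever $\beta\le q$,
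$$\beta\ge\beta_-:=\lambda(1-\eta)/U.$$
The same inequality is trivial elsewhere. The upper bound of Lemma 6 now gives $(1-q)y\le(1+\eta)qx/\beta_-$. In particular, $y$ is bounded.

If $U>1$, then (15) implies
$$\frac{qU}{1-qU}\le bU\,\frac{1+\eta}{1-\eta},$$
which rearranges to $b(U-1)\le2\eta$. Consequently, $bu\le2\eta$ and $1-\bar u^-\ge(1-3\eta)/\vartheta$. For large $H$, every old cohort therefore satisfies
$$0.99\le\kappa\le1.01\vartheta,\qquad\alpha\ge0.99. \tag{18}$$
Set $\xi=\kappa-1-\psi(A)$. Lemma 6 and the bound on $R'$ give, for old cohorts,
$$-1.005\,\bar u^+-o(1)\le\xi\le1.012\,\vartheta\,\bar u^-+o(1). \tag{19}$$

*Step 2: An energy inequality.* Let $V_\pm=\int_0^1(u^\pm)^2x$ and $V=V_++V_-$. By (14) and (15), $\sigma/\lambda\le\vartheta(1+u)$, with equality where $u>0$. Multiply by $v$, which has the sign of $u$, and integrate. Since $\int_0^1v\ge0$ by (16),
$$\vartheta V\le\int_0^1v\,(\sigma/\lambda-1).$$
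Now $\sigma/\lambda-1=\mathsf E_t(\alpha-1)+o(1)$ and $\alpha-1=\psi+\xi-bu\kappa$. Using (18), and $x=1$ where $u>0$, we obtain
$$\vartheta V+0.99V_+\le\int_0^1v\,\mathsf E_t\xi\,dt+\int_0^1v\,\mathsf E_t\psi\,dt+o(1). \tag{20}$$

*Step 3: The first integral.* By (18), an old cohort of age $A$ retains at most a fraction $(A/A')^{0.99}$ of its mass at age $A'$. For a cohort of any age, the integral of the retained fraction against $dA'/A'$ over later old ages is thus at most $1/0.99$. Jensen's inequality and Fubini's theorem give
$$\int_0^1\mathsf E_t\big[(\bar u^\pm)^2;\ \text{old}\big]\,dt\le V_\pm/0.99 .$$
By (19), with norms in $L^2[0,1]$,
$$\|\mathsf E_t\xi^+\|_2\le1.02\,\vartheta\sqrt{V_-}+o(1),\qquad\|\mathsf E_t\xi^-\|_2\le1.02\sqrt{V_+}+o(1). \tag{21}$$
Only products of equal sign contribute positively, and $\|v^\pm\|_2^2\le V_\pm$. Hence
$$\int_0^1v\,\mathsf E_t\xi\,dt\le1.02(\vartheta+1)\sqrt{V_+V_-}+o(1). \tag{22}$$

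*Step 4: The second integral.* Extend $v$ by zero. For the cohort that entered at time $g$, let $Z_g(s)$ be its surviving fraction. With $A=s-g$, put
$$\Phi_g(s)=-\frac A{P_1(A)}\int_s^1v(t)P_1'(t-g)\,dt .$$
This function vanishes at $s=1$ and is $O(A\ln(2/A))$ as $A\to0$. Differentiation gives $\Phi_g'=(1+\psi)\Phi_g/A-v\psi$. Therefore
$$(Z_g\Phi_g)'=-Z_g\big(v\psi+(\xi-bu\kappa)\Phi_g/A\big).$$
Integrate over $s$ and over the cohorts, and use $|\Phi_g|/A\le v^*$. Lemma 7(b), (18) and (21) yield
$$\Big|\int_0^1v\,\mathsf E_t\psi\,dt\Big|\le\|v^*\|_2\,\big\|\mathsf E_t|\xi-bu\kappa|\big\|_2\le\frac{0.02}b(1.45+1.01b)\,\vartheta V+o(1).$$
As $b\ge1$, this is at most $0.05\,\vartheta V+o(1)$.

*Step 5: Conclusion.* Substitute this bound and (22) in (20), and pass to the limit:
$$(0.95\vartheta+0.99)V_++0.95\vartheta V_-\le1.02(\vartheta+1)\sqrt{V_+V_-}.$$
By the arithmetic–geometric mean inequality and $\vartheta\ge(\vartheta+1)/2$, the left side is at least $0.95\sqrt2\,(\vartheta+1)\sqrt{V_+V_-}$. Since $0.95\sqrt2>1.34$, we must have $V_+V_-=0$, and then $V=0$.

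Thus $v=0$ almost everywhere. By (16), every $p_j$ vanishes. Hence $x=y=0$, and (14) gives $\sigma=\lambda$. □

Proof of Theorem 1(i): If the assertion fails, there are $\epsilon>0$ and infinitely many $n$ such that $\mathbb ED(T)\le(\lambda-2\epsilon)T$ for arbitrarily large $T$. For these horizons, $D(T)\le(\lambda-\epsilon)T$ with probability at least $\epsilon$. Apply Lemma 5 with $\epsilon_0<\epsilon$, and choose sample paths in both events. Theorem 3 gives a fluid limit with $\int_0^1\sigma\le\lambda-\epsilon$, contradicting Theorem 4. □

## VI. CONCLUSIONS

For symmetric Bernoulli traffic and $1/2\le q<1$, the long-run expected throughput of buffered Aloha with Exponential Backoff tends to the input rate as $n\to\infty$ exactly when $\lambda\le q$. The upper limit $1-p_S$ on the retransmission factor in [1], and the throughput ceiling $e^{-1}$, do not apply in this limit.

Two questions remain open here. The first is whether $\lambda\le q$ is sufficient for $q<1/2$. The restriction $q\ge1/2$ is used only in Lemma 7 and Theorem 4. The second is quantitative: the proof gives no rate of convergence in $n$ and no bound on the horizon needed to approach the limit.

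## APPENDIX I. PROOF OF LEMMA 3

*1) A node with an infinite queue eventually obtains a lock.* Suppose that node $i$ has an infinite queue and finite phase. Suppose also that every other node of finite phase has a finite queue. By Lemma 1(b), it suffices to show that $i$ succeeds infinitely often almost surely.

On the contrary event, the slots without a success have lower density at least $1-\lambda$. Those that also have no arrival have positive lower density, by the martingale strong law. After such a slot, every nonempty node has phase at least 1, so $1-B^{(i)}\ge(1-q)^n$.

Also $\mathbb EW_i(t)\le W_i(0)+(r-1)t$, so $\liminf W_i(t)/t<\infty$ by Fatou's lemma. On our event $W_i$ is eventually nondecreasing. It follows that, for some $\epsilon'>0$ and arbitrarily large $t$, the sum of $(1-B^{(i)})/W_i$ over $[\epsilon't,t]$ is bounded below by a positive constant. The conditional success probabilities of $i$ thus have infinite sum. This contradicts the conditional Borel–Cantelli lemma.

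*2) Three likely events.* Fix $\epsilon>0$, and divide time into grid intervals of length $\lfloor\epsilon T\rfloor$. We choose $\ell,\epsilon',L$, in this order, so that the following hold for all nodes with probability arbitrarily close to one as $T\to\infty$.

(a) The first $\ell$-lock of $i$ from each grid time in $[0,T]$ onward is kept. This follows from Lemma 1(a) for large $\ell$.

(b) If $Q_i\ge\ell+3$ and $W_i<\epsilon'T$ throughout a grid interval, then $i$ holds an $\ell$-lock in it. Indeed, the mean time until the next success or until $W_i\ge\epsilon'T$ is at most $\epsilon'T/(1-q)$. Each success leads to a lock with probability at least $c(n,\ell)$. Markov's inequality gives (b) for small $\epsilon'$.

(c) Every success of $i$ in $[0,T]$ with $W_i\ge\epsilon'T$ and $Q_i\ge L+2$ is followed by an $\ell$-lock of $i$ within $L$ slots.

To obtain (c), modify a given state by giving $i$ an infinite queue and phase 0. Let $g_L$ be the probability that $i$ then succeeds at once but holds no $\ell$-lock in the next $L$ slots. This is a continuous function of the given state.

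By part 1), $\pi(g_L)\to0$ for every $m$-node law and for capture by $i$. For capture by another node, $g_L=0$. The expected number of violations of (c) by $i$ is at most $(\epsilon'T)^{-1}\sum_{t\le T}\mathbb Eg_L(t)$. By Lemma 2, this is small for large $L$.

*3) Backlog.* Let $C_i(t)$ be the queue length of $i$ when its current HOL packet reached the head, with $C_i(t)=0$ if $i$ is empty. Suppose that $C_i(t)\ge3\epsilon T$, and let $s$ be the last success of $i$ before $t$. Then $Q_i\ge\epsilon T-1$ throughout $[s-2\epsilon T,s]$, which contains a grid interval.

If $W_i<\epsilon'T$ throughout that grid interval, (b) applies. Otherwise (c) applies to the next success, which occurs by time $s$. In either case $i$ obtains a lock by time $s+L$. By (a), and because $i$ stays nonempty, its phase is at most 1 from its first such lock until time $t+L$.

Two nodes cannot both have this property, since the later lock requires the other node to have phase at least $\ell$. Thus at most one node has $C_i(t)\ge3\epsilon T$.

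Finally, $Q_i(t)$ is $C_i(t)$ plus the arrivals of the last $A_i(t)$ slots. The law of large numbers gives $Q_i(t)=C_i(t)+\lambda A_i(t)/n+o(T)$ and $C_i(t)\le\lambda T/n+o(T)$, uniformly in $t\le T$. Take $\epsilon=1/(10n^2)$. □

## APPENDIX II. PROOF OF LEMMA 4

We show that there are $t_0$ and $c_0>0$ with the following property. For each fixed $L$ and all large $n$, from any state with at least $\epsilon n$ empty nodes,
$$\mathbb P\big(G_{\ge j}(t)\ge1\text{ for all }t_0\le t\le L\big)\ge c_0. \tag{23}$$

Choose two disjoint groups of $\lfloor\epsilon n/2\rfloor$ empty nodes. For each node of the first group, sample in advance its first arrival and the attempts that this packet would make if it always collided. Its resulting *virtual phase* equals its real phase until it departs. At age $s$, its virtual window has mean $1+(r-1)s$.

For $t\le L$ and each power of two $a\in[\sqrt t,t/2]$, count these packets at time $t$ that have age in $[a,2a)$, virtual phase at least $j$, and virtual window at most $8ra$. For large $t$, each of the last two conditions fails with probability at most $1/4$. The count is therefore binomial with mean at least $4ca$, where $c=\epsilon\lambda/48$. Consider three events.

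- $\mathcal E_1$: all these counts with $t_0\le t\le L$ are at least $2ca$.
- $\mathcal E_2$: in each slot $1,\dots,t_0-1$, at least two nodes of the second group transmit their first packet for the first time.
- $\mathcal E_3$: $D([s,t))\le2\sum_{[s,t)}S+t^{1/4}$ whenever $t_0\le s<t\le L$.

For large $t_0$, Chernoff's bound gives $\mathbb P(\mathcal E_1)\ge3/4$. The event $\mathcal E_2$ is independent of $\mathcal E_1$, is determined by time $t_0$, and has probability bounded below in terms of $t_0,\epsilon,\lambda$.

The process $\exp(D-2\sum S)$ is a supermartingale. Hence $\mathbb P(\mathcal E_3^c\mid\mathcal E_2)\le\sum_{t\ge t_0}te^{-t^{1/4}}\le1/4$. The three events therefore hold together with probability at least some $c_0>0$.

On their intersection, we prove by induction that
$$G_{\ge j}(t)\ge\frac c{24r}\log_2t,\qquad t_0\le t\le L. \tag{24}$$
We always have $S\le Ge^{1-G}$ with $G=G_{\ge0}$. Take $t_0$ so large that (24) implies both $G_{\ge j}\ge1$ and $S\le c/8$.

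There are no departures in slots $1,\dots,t_0-1$. By the induction hypothesis, at most $ca/2+t^{1/4}\le ca$ packets depart in the last $2a$ slots, disregarding slot 0. At least $ca$ counted packets remain for each $a$, and each has attempt probability at least $1/(8ra)$. There are at least $\frac13\log_2t$ values of $a$. This proves (24), and hence (23).

Now run the stationary network. Call a slot *bad* if the event in Lemma 4 occurs. By (23), a bad slot $t$ has no bad slot in $[t+t_0,t+L]$ with conditional probability at least $c_0$. Among any $L$ consecutive slots, at most $t_0$ are bad and have this property. Thus $c_0\,\pi(\text{bad})\le t_0/L$. Let $n\to\infty$, and then $L\to\infty$. □

## APPENDIX III. PROOF OF LEMMA 7

Put $\omega=2\pi/\ln r$, so that $\omega>9$. Poisson summation gives
$$P_h(t)=\frac1{\ln r}\sum_{\ell\in\mathbb Z}\Gamma(h+i\omega\ell)\,(t/\rho)^{-i\omega\ell}. \tag{25}$$

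(a) The formula $|\Gamma(1+iz)|^2=\pi z/\sinh\pi z$ gives $|\Gamma(1+9i)|<5.5\cdot10^{-6}$. The moduli of the nonconstant terms in (25) decrease with $\omega$. Using $\Gamma(z+1)=z\Gamma(z)$, we find
$$\Big|\frac{P_h\ln r}{\Gamma(h)}-1\Big|\le5\cdot10^{-4},\qquad h=1,2,3.$$
This bounds $\psi$. Also $-t^2R'=P_3/P_1-(P_2/P_1)^2$, which lies in $[0,1.005]$.

(b) We use Cotlar's method for maximal singular integrals. The one-sided Hardy–Littlewood maximal operator $\mathcal M$ has norm 2 on $L^2$ [12]. It bounds integration against any nonnegative decreasing kernel of mass one on $(0,\infty)$.

Fix a real $z$ with $|z|\ge9$. Let $\mathcal Hf(s)$ be the pairing of $f(s+\cdot)$ with the distributional derivative of $\tau_+^{iz}/(iz)$. Its Fourier multiplier has modulus at most $|\Gamma(iz)|e^{\pi|z|/2}\le1$. The average of $\mathcal Hf$ over $[s,s+A]$ has kernel
$$k_A(\tau)=\frac{\tau_+^{iz}-(\tau-A)_+^{iz}}{izA}.$$
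Put $z_1=\sqrt{1+z^2}$. For $0<\tau\le2A$, the difference between $k_A(\tau)$ and $(A+\tau)^{-1+iz}$ is at most $2z_1/A$. For $\tau>2A$, it is at most $2z_1A/(\tau-A)^2$, by the derivative bound for $\tau^{-1+iz}$. This majorant is decreasing and has mass $6z_1$. Therefore
$$\sup_{A>0}\Big|\int_0^\infty f(s+\tau)(A+\tau)^{-1+iz}\,d\tau\Big|\le\mathcal M\mathcal Hf(s)+6z_1\mathcal Mf(s).$$
The right side has $L^2$ norm at most $14|z|\,\|f\|_2$.

Differentiate (25) for $h=1$ and apply this bound to each term. Since $b\le\omega/(2\pi)$,
$$b\,\|f^*\|_2\le\frac{28}{0.9995}\cdot\frac{\omega^3}{2\pi}\sum_{\ell\ge1}\ell^2|\Gamma(1+i\omega\ell)|\;\|f\|_2 .$$
The coefficient decreases for $\omega\ge9$, and at $\omega=9$ it is less than $0.02$. □
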